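\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\prox}{\operatorname{prox}}

\title{A Short Proof of the Complexity Bound for\\ Projected Variable Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\'opez-Rivera, P\'erez-Aros and Vilches proved an $\mathcal{O}(\epsilon^{-3})$ complexity bound for projected variable smoothing in weakly convex composite optimization. We give a short, self-contained proof of their theorem, with a smaller constant. Evaluating the infimum that defines the next Moreau envelope at one explicit point accounts for the gradient step and for the change of smoothing parameter together. The proof needs no Lipschitz estimate for the gradient of the envelope, no separate comparison of envelopes, no bound on the ratio of consecutive parameters, and no integral estimate. The results for bounded iterates and for epochs follow in a few lines. We also give a direct proof of the same authors' formulas for supremum functions.

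\medskip
\noindent\textbf{Keywords} Variable smoothing $\cdot$ weak convexity $\cdot$ Moreau envelope $\cdot$ iteration complexity
\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{prob}
\min_{x\in V}\; h(x)+g(Ax).
\end{equation}
Here $A\colon\H\to\G$ is a nonzero bounded linear operator between real Hilbert spaces, $V$ is a closed vector subspace of $\H$, the function $h\colon\H\to\R$ has an $L_{\nabla h}$-Lipschitz gradient, and $g$ is proper, lower semicontinuous and $\rho$-weakly convex on $\G$. Variable smoothing replaces $g$ by its Moreau envelope $g_{\mu_k}$, takes one projected gradient step, and decreases $\mu_k$. For Lipschitz $g$, B\"ohm and Wright \cite{BW} obtained the complexity $\mathcal{O}(\epsilon^{-3})$ when $V=\H=\R^d$. The main theorem of L\'opez-Rivera, P\'erez-Aros and Vilches \cite[Theorem~3.1]{LPV} covers \eqref{prob} in general, with any schedule $\mu_k=Ck^{-\alpha}$ such that $0<\alpha<1$ and $2\rho C\le1$.

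The proof in \cite{LPV} follows that of \cite{BW}. It telescopes a descent inequality and relies on four ingredients:
\begin{enumerate}
\item[(a)] the $1/\mu$-Lipschitz continuity of $\nabla g_\mu$ for $2\rho\mu\le1$ \cite[Lemma~3.1]{BW};
\item[(b)] a comparison of $g_{\mu_{k+1}}$ with $g_{\mu_k}$, whose error term is controlled by a uniform bound on $\nabla g_{\mu_k}$ \cite[Lemmas~4.1 and~3.3]{BW};
\item[(c)] the bound $\mu_k/\mu_{k+1}\le2$, which makes these errors telescope;
\item[(d)] an integral estimate of the sum of the step sizes, completed by a calculus lemma \cite[Lemma~A.3]{LPV}.
\end{enumerate}
Other recent analyses of variable smoothing \cite{KY,Naj,XLP} also work with the Lipschitz gradient of the envelope. For related algorithms, (a) has been avoided by freezing the proximal point, which gives a quadratic majorant of the envelope \cite{LPT,YLY,ZMPT}. In \cite{YLY} the smoothing parameter is constant. In \cite[Lemma~3.2]{ZMPT} it varies, and each change produces an error that depends on the iterates and has to be estimated afterwards, as in (b).

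Our proof uses none of (a)--(d). We keep the majorant, but when the parameter decreases from $\mu_k$ to $\mu_{k+1}$ we move the proximal point the fraction $1-\mu_{k+1}/\mu_k$ of the way towards $Ax_{k+1}$. The quadratic term then decreases. This gain pays for the increase of $g$ up to $(\mu_k-\mu_{k+1})L_g^2/2$, where $L_g$ is the Lipschitz constant of $g$. That error does not depend on the iterates and telescopes as it stands. Finally, (d) is unnecessary because every step size is at least as large as the last one.

The idea of testing an infimum at such an intermediate point is classical. It gives the semigroup identity for the Hopf--Lax formula, and hence its Lipschitz continuity in time \cite[Section~3.3.2]{Eva}. Comparisons between envelopes are also well known in the convex case, as noted in \cite{BW}. Our contribution is to apply this test point directly to the majorant, which reduces the analysis of an iteration to the single chain \eqref{key}. The order of the complexity bound is not new.

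Section~\ref{sec_pre} fixes the notation. Section~\ref{sec_alg} proves the main theorem and its version for bounded iterates, and Section~\ref{sec_epoch} treats epochs. Section~\ref{sec_sup}, on which nothing else depends, deals with supremum functions, the second topic of \cite{LPV}. Section~\ref{sec_conc} concludes.

\section{Preliminaries}\label{sec_pre}

For $\rho\ge0$, let $\Gamma_\rho(\G)$ be the class of functions $f\colon\G\to\R\cup\{+\infty\}$ for which $f+\frac\rho2\|\cdot\|^2$ is proper, convex and lower semicontinuous. Thus $g\in\Gamma_\rho(\G)$. If $f\in\Gamma_\rho(\G)$, $\mu>0$ and $\mu\rho<1$, the function minimized in the Moreau envelope
\[
f_\mu(y):=\inf_{w\in\G}\Big\{f(w)+\frac1{2\mu}\|y-w\|^2\Big\}
\]
is strongly convex, so it has a unique minimizer, denoted by $\prox_{\mu f}(y)$. The envelope is differentiable. This standard fact is already needed to state the algorithm, and we recall its proof in the Appendix.

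As in \cite{LPV}, the subdifferential is $\partial f(z):=\partial(f+\frac\tau2\|\cdot\|^2)(z)-\tau z$. By the sum rule of convex analysis, every $\tau\ge\rho$ gives the same set. Written out, the definition reads
\begin{equation}\label{subdiff}
v\in\partial f(z)\iff f(z+e)\ge f(z)+\langle v,e\rangle-\frac\tau2\|e\|^2\quad\text{for all }e\in\G.
\end{equation}

We write $d(x,S)$ for the distance from $x$ to a set $S$, and $P_V$ for the orthogonal projection onto $V$. The normal cone to $V$ at any $x\in V$ is $N_V(x)=V^\perp$. If $Q\colon\H\to\R$ has an $L$-Lipschitz gradient, integration along a segment gives the descent lemma $Q(x+e)\le Q(x)+\langle\nabla Q(x),e\rangle+\frac L2\|e\|^2$. For $p=P_V\nabla Q(x)$ we have $\langle\nabla Q(x),p\rangle=\|p\|^2$, so
\begin{equation}\label{descent}
Q\Big(x-\frac pL\Big)\le Q(x)-\frac{\|p\|^2}{2L}.
\end{equation}

\section{The projected variable smoothing algorithm}\label{sec_alg}

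Fix $\alpha\in\,]0,1[$ and $C>0$ with $2\rho C\le1$, and set
\[
\mu_k:=Ck^{-\alpha},\qquad F_k:=h+g_{\mu_k}\circ A,\qquad L_k:=L_{\nabla h}+\frac{\|A\|^2}{\mu_k}.
\]

\begin{algorithm}[H]
\caption{Projected variable smoothing \cite[Algorithm~1]{LPV}}\label{alg}
\begin{algorithmic}
\Require $x_1\in V$.
\For{$k=1,2,\ldots$}
\State $x_{k+1}\gets P_V\big(x_k-L_k^{-1}\nabla F_k(x_k)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We keep the standing assumption of \cite{LPV} that $F_k(x_k)\ge F^*$ for some $F^*\in\R$ and all $k$. The proximal points and the criticality residuals are
\[
z_k:=\prox_{\mu_kg}(Ax_k),\qquad r_k:=d\big(-\nabla h(x_k),\,A^*\partial g(z_k)+N_V(x_k)\big).
\]
Theorem~3.1 of \cite{LPV} is the statement below with $M$ replaced by
\[
\widetilde C=\sqrt{\frac{2L_1\big(F_1(x_1)-F^*+CL_g^2\big)}{2^{1-\alpha}-1}}.
\]
Since $0<2^{1-\alpha}-1<1$, we have $M\le\widetilde C$, so that theorem follows in full.

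\begin{theorem}\label{main}
Let $g$ be $L_g$-Lipschitz. Then, for every $k\ge1$, the iterates of Algorithm~\ref{alg} satisfy
\[
\min_{1\le j\le k}r_j\le k^{\frac{\alpha-1}2}M
\qquad\text{and}\qquad
\|Ax_k-z_k\|\le k^{-\alpha}CL_g,
\]
where $M:=\sqrt{2L_1\big(F_1(x_1)-F^*+CL_g^2/2\big)}$.
\end{theorem}

\begin{proof}
Write $Ax_k=z_k+\mu_kv_k$. After expanding the square, the minimality of $z_k$ reads
\begin{equation}\label{minimal}
g(z_k+e)-g(z_k)\ge\langle v_k,e\rangle-\frac{\|e\|^2}{2\mu_k}\quad\text{for all }e\in\G.
\end{equation}
Thus $v_k\in\partial g(z_k)$ by \eqref{subdiff}. The left side is at most $L_g\|e\|$, so taking $e=tv_k$, dividing by $t$ and letting $t\downarrow0$ gives $\|v_k\|\le L_g$. This is the second bound.

The function
\[
Q_k(x):=h(x)+g(z_k)+\frac1{2\mu_k}\|Ax-z_k\|^2
\]
is $h$ plus a quadratic, and its gradient is $L_k$-Lipschitz. It majorizes $F_k$ with equality at $x_k$, so $\nabla F_k(x_k)=\nabla Q_k(x_k)=\nabla h(x_k)+A^*v_k$. Let $p_k$ be the projection of this vector onto $V$. Since $x_k\in V$,
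\[
x_{k+1}=x_k-\frac{p_k}{L_k}\qquad\text{and}\qquad r_k\le d\big(-\nabla h(x_k)-A^*v_k,V^\perp\big)=\|p_k\|.
\]

Now write $Ax_{k+1}=z_k+\mu_ku$ and $\delta_k:=\mu_k-\mu_{k+1}>0$. Evaluate the infimum defining $g_{\mu_{k+1}}(Ax_{k+1})$ at the point $z_k+\delta_ku=Ax_{k+1}-\mu_{k+1}u$. This gives
\begin{equation}\label{key}
\begin{aligned}
F_{k+1}(x_{k+1})
&\le h(x_{k+1})+g(z_k)+\delta_kL_g\|u\|+\frac{\mu_{k+1}}2\|u\|^2\\
&=Q_k(x_{k+1})+\delta_k\Big(L_g\|u\|-\frac{\|u\|^2}2\Big)\\
&\le F_k(x_k)-\frac{\|p_k\|^2}{2L_k}+\delta_k\frac{L_g^2}2,
\end{aligned}
\end{equation}
where the last line uses \eqref{descent} for $Q_k$ and $(L_g-\|u\|)^2\ge0$.

Sum \eqref{key} over the first $k$ iterations. As $\sum_j\delta_j\le C$ and $L_j\le k^\alpha L_1$ for $j\le k$, we obtain
\begin{equation}\label{sum}
\sum_{j=1}^kr_j^2\le\sum_{j=1}^k\|p_j\|^2\le k^\alpha M^2.
\end{equation}
The left side is at least $k\min_{j\le k}r_j^2$, which proves the first bound.
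\end{proof}

\begin{remark}
The estimates do not use weak convexity. Let $g\colon\R^m\to\R$ be merely Lipschitz and $C>0$ arbitrary. Choose any minimizer $z_k$ in the definition of $g_{\mu_k}(Ax_k)$, and run the algorithm with $\nabla Q_k(x_k)$ in place of $\nabla F_k(x_k)$. By \eqref{minimal}, $v_k$ is a Fr\'echet subgradient of $g$ at $z_k$, and the same proof gives the same bounds for that subdifferential. Ingredient (a) is false in this generality: if $g=-|\cdot|$, then $g_\mu=-|\cdot|-\mu/2$. Rates of the same order without weak convexity were obtained for other algorithms in \cite{YLY,ZMPT}.
\end{remark}

The proof also localizes. The next result gives \cite[Theorem~3.2]{LPV} from the first iteration on, that is, with $N=1$ in the notation used there. As in \cite[Proposition~A.2]{LPV}, on which that theorem rests, $g$ is real-valued.

\begin{corollary}
Let $\G=\R^m$, let $g\in\Gamma_\rho(\R^m)$ be real-valued, and suppose that $(x_k)$ is bounded. Then the conclusion of Theorem~\ref{main} holds with some $\ell\ge0$ in place of $L_g$.
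\end{corollary}

\begin{proof}
The finite convex function $g+\frac\rho2\|\cdot\|^2$ has an affine minorant $a$ and is Lipschitz on bounded sets. Hence $g$ is Lipschitz on bounded sets too. Since $\mu_k\le C$,
\[
a(z_k)-\frac\rho2\|z_k\|^2+\frac1{2C}\|Ax_k-z_k\|^2\le g_{\mu_k}(Ax_k)\le g(Ax_k).
\]
The right side is bounded and $\rho<1/C$, so $(z_k)$ is bounded. Let $\ell$ be a Lipschitz constant of $g$ on a ball containing all the points $z_k$ and $Ax_k$. The proof of Theorem~\ref{main} uses Lipschitz continuity only on the segments $[z_k,Ax_k]$ and $[z_k,Ax_{k+1}]$, which lie in this ball.
\end{proof}

\section{Variable smoothing with epochs}\label{sec_epoch}

To make both quantities in Theorem~\ref{main} small at the same iterate, \cite{BW,LPV} search the sequence of Algorithm~\ref{alg} in epochs $2^l\le j\le2^{l+1}-1$. Such an epoch is the range $k/2<j\le k$ with $k=2^{l+1}-1$. The following consequence of \eqref{sum} therefore yields \cite[Theorem~4.1]{LPV}. For $\alpha=1/3$, both tolerances equal $\epsilon$ and the complexity is $\mathcal{O}(\epsilon^{-3})$.

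\begin{corollary}
Let $g$ be $L_g$-Lipschitz, let $\epsilon>0$, and let $k$ be a positive integer with
\[
k\ge\max\big\{(2M^2)^{\frac1{1-\alpha}},\,2(CL_g)^{\frac1\alpha}\big\}\,\epsilon^{-\frac2{1-\alpha}}.
\]
Then some $j$ with $k/2<j\le k$ satisfies $r_j\le\epsilon$ and $\|Ax_j-z_j\|\le\epsilon^{\frac{2\alpha}{1-\alpha}}$.
\end{corollary}

\begin{proof}
The range contains at least $k/2$ indices. By \eqref{sum}, one of them satisfies $r_j^2\le2M^2k^{\alpha-1}\le\epsilon^2$. By Theorem~\ref{main}, all of them satisfy $\|Ax_j-z_j\|\le(k/2)^{-\alpha}CL_g\le\epsilon^{\frac{2\alpha}{1-\alpha}}$.
\end{proof}

\section{Supremum of weakly convex functions}\label{sec_sup}

Theorems~5.1 and~5.2 of \cite{LPV} are derived there from their convex counterparts in \cite{PV}, through a change of variables. We prove them together, without using \cite{PV} or a minimax theorem. The argument combines two classical devices: the Cauchy sequence in the proof of the Hilbert projection theorem, and the perturbation of a maximizer used to construct saddle points \cite[Chapter~VI, Section~2]{ET}.

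We use the quadratic growth of a strongly convex function around its minimizer. If $f\in\Gamma_\rho(\H)$, $\mu>0$ and $\sigma:=\frac12(\mu^{-1}-\rho)>0$, then
\begin{equation}\label{growth}
f(y)+\frac1{2\mu}\|x-y\|^2\ge f_\mu(x)+\sigma\|y-\prox_{\mu f}(x)\|^2\quad\text{for all }x,y\in\H.
\end{equation}
Below, $\rho$ plays the role of the supremum of the individual moduli in \cite{LPV}.

\begin{theorem}
Let $\Cs$ be a nonempty convex subset of a topological vector space, and let $f_c\in\Gamma_\rho(\H)$ for $c\in\Cs$. Suppose that $f:=\sup_{c\in\Cs}f_c$ is proper and that every function $c\mapsto f_c(y)$ is concave. Let $\mu>0$ with $\mu\rho<1$, and let $x\in\H$. Then
\[
f_\mu(x)=\sup_{c\in\Cs}(f_c)_\mu(x).
\]
For each $c$ attaining this supremum,
\[
\prox_{\mu f}(x)=\prox_{\mu f_c}(x)\qquad\text{and}\qquad\nabla f_\mu(x)=\frac{x-\prox_{\mu f_c}(x)}\mu.
\]
Such a $c$ exists if $\Cs$ is compact and every function $c\mapsto f_c(y)$ is upper semicontinuous.
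\end{theorem}

\begin{proof}
Suprema preserve convexity and lower semicontinuity, so $f\in\Gamma_\rho(\H)$. Let $y_c$ and $m_c$ be the minimizer and the minimum of $\phi_c:=f_c+\frac1{2\mu}\|x-\cdot\|^2$, and put $m:=\sup_cm_c\le f_\mu(x)<+\infty$. For $c,c'\in\Cs$, $0<t<1$ and $b=(1-t)c+tc'$, concavity gives
\begin{equation}\label{concave}
m\ge m_b=\phi_b(y_b)\ge(1-t)\phi_c(y_b)+t\phi_{c'}(y_b).
\end{equation}
Taking $t=1/2$ and using \eqref{growth}, we get
\[
2m-m_c-m_{c'}\ge\sigma\|y_b-y_c\|^2+\sigma\|y_b-y_{c'}\|^2\ge\frac\sigma2\|y_c-y_{c'}\|^2.
\]
By completeness, there is a single point $\bar y$ such that $y_{c_n}\to\bar y$ whenever $m_{c_n}\to m$.

Fix $c'\in\Cs$. For $n\ge2$, choose $c_n$ with $m_{c_n}\ge m-n^{-2}$ and put $b_n:=(1-\frac1n)c_n+\frac1nc'$. By \eqref{concave},
\[
m\ge m_{b_n}\ge\Big(1-\frac1n\Big)\Big(m-\frac1{n^2}\Big)+\frac1n\phi_{c'}(y_{b_n}).
\]
Since $\phi_{c'}\ge m_{c'}$, this shows that $m_{b_n}\to m$, and so $y_{b_n}\to\bar y$. It also shows that $\phi_{c'}(y_{b_n})\le m+1/n$. Lower semicontinuity gives $\phi_{c'}(\bar y)\le m$. Taking the supremum over $c'$, we find
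\[
f_\mu(x)\le f(\bar y)+\frac1{2\mu}\|x-\bar y\|^2\le m\le f_\mu(x).
\]
Hence $f_\mu(x)=m$ and $\bar y=\prox_{\mu f}(x)$. If $m_c=m$, the constant sequence $c_n=c$ gives $y_c=\bar y$, and the gradient formula follows from Lemma~\ref{diff}. Under the last hypothesis, $c\mapsto m_c$ is an infimum of upper semicontinuous functions, so it attains its maximum on the compact set $\Cs$.
\end{proof}

\section{Conclusions}\label{sec_conc}

The complexity bound for projected variable smoothing follows from the minimality of the proximal point, the descent lemma for $h$ plus a quadratic, and one test point in the next envelope. The resulting constant no longer contains the factor $(2^{1-\alpha}-1)^{-1/2}$, which is unbounded as $\alpha\uparrow1$. The only property of the schedule used in \eqref{key} is $0<\mu_{k+1}\le\mu_k\le C$, so that inequality is also available for schedules that are chosen adaptively or decrease abruptly.

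\appendix
\section{Appendix}

For completeness, we verify the standard fact that makes Algorithm~\ref{alg} well defined. It holds in any real Hilbert space, in particular in $\G$.

\begin{lemma}\label{diff}
If $f\in\Gamma_\rho(\H)$, $\mu>0$ and $\mu\rho<1$, then $f_\mu$ is Fr\'echet differentiable, and $\nabla f_\mu(x)=(x-\prox_{\mu f}(x))/\mu$.
\end{lemma}

\begin{proof}
Let $z=\prox_{\mu f}(x)$ and $v=(x-z)/\mu$. Expanding the square gives
\[
f_\mu(x+e)=\langle v,e\rangle+\frac{\|e\|^2}{2\mu}+\inf_{y\in\H}\Big\{f(y)+\frac{\|x-y\|^2}{2\mu}+\frac{\langle z-y,e\rangle}\mu\Big\}.
\]
The choice $y=z$ shows that the infimum is at most $f_\mu(x)$. By \eqref{growth}, it is at least $f_\mu(x)-\|e\|^2/(4\sigma\mu^2)$. Thus $f_\mu(x+e)=f_\mu(x)+\langle v,e\rangle+\mathcal{O}(\|e\|^2)$.
\end{proof}

\end{document}
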